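\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\pb}{\bar p}

\title{Most Balancing Schedulers in Symmetric Wireless Relay Networks:
A Sharp Bound on the End-to-End Backlog}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study packet scheduling in a two-hop network with $L$ subscriber queues,
$K$ relay queues and random ON/OFF links. Al-Zubaidy, Huang and Yan stated
that a most balancing (MB) policy stochastically minimizes the subscriber cost
and the relay cost simultaneously. We show that this statement is false, and
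we repair it by allowing the policy to hold packets back. Our main result
concerns the unmodified MB policy and the total backlog. Assume that the relay
links are independently ON with probability $p\in(0,1)$, and that the arrivals
(at most one per station and slot) and the connected subscribers are placed
uniformly at random, with arbitrary per-slot totals. Assume also that a packet
can cross both hops in one slot and that the relays start balanced. Then, at
every time, the expected backlog under MB exceeds that under any policy by at
most $(\ln(1/p)+c)/\ln(1/(1-p))$ packets, where $c$ is an absolute constant.
The excess has an exponential tail, and the bound does not depend on $L$, $K$
or the load. Over this class of systems it is best possible for every $p$, up
to the value of $c$.
\end{abstract}

\noindent Keywords: wireless relay network, longest connected queue, shortest
queue routing, stochastic ordering, coupling, additive optimality.

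\section{Introduction}

In the uplink of a wireless relay network, a packet travels from a subscriber
station (SS) to a relay station (RS) and then to the base station. The links
on both hops fade, so packets wait at both stages. In every frame the scheduler
selects an SS to transmit, an RS to receive, and an RS to transmit to the base
station.

Al-Zubaidy, Huang and Yan \cite{AHY} modelled this network by two sets of
parallel queues with random connectivity. Their \emph{most balancing} (MB)
scheduler serves the longest connected SS queue, routes the packet to the
shortest RS queue, and serves the longest connected RS queue. Their main
theorem \cite[Theorem 2]{AHY} states that this scheduler minimizes, in the
stochastic order, both a cost of the SS queues and a cost of the RS queues.

The two costs compete, because forwarding a packet lowers the first and may
raise the second. As a result, that theorem does not hold as stated
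(Section~\ref{sec:counter}). The quantity that determines end-to-end delay is
the total backlog, and even for it immediate forwarding can be a mistake. A
packet that waits at its SS can still be sent to whichever relay runs empty
first, whereas a forwarded packet is committed to one relay.

In this article we determine how much the MB scheduler can lose through these
early commitments. For the symmetric networks of Section~\ref{sec:model} with
initially balanced relays, the worst-case loss is about $p^{-1}\ln(1/p)$
packets, where $p$ is the (small) connection probability of a relay link. The
loss stays bounded as the network grows, as the load approaches or exceeds
capacity, and as time passes.

\subsection{Previous Work}

Exact optimality is well understood for a single hop. Tassiulas and Ephremides
\cite{TE} proved that serving the longest connected queue is stochastically
optimal under symmetric Bernoulli statistics. Multi-server versions were
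obtained by Ganti, Modiano and Tsitsiklis \cite{GMT}, by Al-Zubaidy,
Lambadaris and Viniotis \cite{ALV}, and by Halabian et al.\ \cite{HLVL}, who
also treat conditionally permutation-invariant inputs. The optimality of
shortest queue routing goes back to Winston \cite{Win}. Our coupling and the
proof of Theorem~\ref{thm:gate} adapt the balancing arguments of this
literature and of \cite{AHY}.

For two hops with a single relay, Cui, Lau and Yeh \cite{CLY} studied
delay-optimal control, and Zhou, Cui and Tao \cite{ZCT} found a
throughput-optimal threshold policy for a finite buffer. The choice among
relays does not arise in those models.

Approximate optimality has mostly been studied in steady state. Neely
\cite{Neely} bounded the single-hop delay over ON/OFF channels independently
of the number of users. Eryilmaz and Srikant \cite{ES} compared shortest queue
routing and MaxWeight scheduling with a pooled single-server queue, and proved
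heavy-traffic optimality for a fixed number of queues. We also compare with a
pooled queue. Our comparison is additive, holds at every finite time, and is
uniform in the number of queues. We know of no earlier bound of this kind for
the relay model.

Two tools have relatives outside scheduling. The linear identity
\eqref{eq:dual} is an analogue of the one-particle duality for $q$-TASEP, due
to Borodin, Corwin and Sasamoto \cite{BCS}; see \cite{BC} for discrete time.
Maximizers of Brownian motion with an arbitrary drift were studied by Pimentel
\cite{Pim}, and near-maximizers of Gaussian processes by Ota \cite{Ota}. We
need a horizon-free estimate for Bernoulli walks, which we prove directly.

\subsection{Our Contributions}

The following results hold under the assumptions of Section~\ref{sec:model}.
These include the statistics of \cite{AHY} and also allow correlated and
nonstationary traffic.
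\begin{itemize}
\item We correct the theorem of \cite{AHY}. Every policy is dominated, at both
stages and at all times jointly, by an MB policy with a suitable gate between
the hops (Theorem~\ref{thm:gate}).

\item We prove that the ungated MB policy is exactly optimal for the SS cost
and is within $(\ln(1/p)+c)/\ln(1/(1-p))$ packets of optimal for the expected
total backlog, if the relays start balanced (Theorem~\ref{thm:main}). Other
initial states add a term equal to their relay imbalance. This is our main
result.

\item We show that an additive term is unavoidable in the model of \cite{AHY}
as soon as there are two relays (Theorem~\ref{thm:exact}). We also show that,
over our class of systems, only the constant $c$ can be improved
(Theorem~\ref{thm:sharp}).
\end{itemize}

Section~\ref{sec:model} gives the model and Section~\ref{sec:MB} the policies.
Section~\ref{sec:opt} contains the optimality results, and
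Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Model Description}\label{sec:model}

There are $L\ge1$ SS queues and $K\ge1$ RS queues, all with infinite buffers.
Time is divided into slots $t=1,2,\ldots$.

\subsection{Formulation and Statistical Assumptions}

Let $\bX(t)\in\mathbb Z_+^L$ and $\bY(t)\in\mathbb Z_+^K$ be the SS and RS
queue lengths at the start of slot $t$. The initial state is deterministic. We
write $|\bx|$ for the sum of the components of $\bx$, and
\[
N(t)=|\bX(t)|+|\bY(t)|
\]
for the total backlog. The arrivals are $\bA(t)\in\{0,1\}^L$, the SS link
states are $\bC^s(t)\in\{0,1\}^L$, and the RS link states are
$\bC^r(t)\in\{0,1\}^K$. We make two assumptions.
\begin{itemize}
\item[(A1)] The variables $C^r_j(t)$ are i.i.d.\ Bernoulli with parameter
$p\in(0,1)$, and are independent of the arrivals and the SS links.
\item[(A2)] Given the whole sequence of totals
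$(|\bA(t)|,|\bC^s(t)|)_{t\ge1}$, the vectors
$\bC^s(1),\bA(1),\bC^s(2),\bA(2),\ldots$ are independent, and each is uniform
among the $0$--$1$ vectors with its total.
\end{itemize}
The law of the sequence of totals is arbitrary. In particular, we assume
neither stationarity nor stability. The model of \cite{AHY}, which we call the
\emph{homogeneous model}, is the special case in which all links are
Bernoulli$(p)$, all arrivals are Bernoulli$(q)$, and all these variables are
independent. Throughout,
\[
\pb=1-p,\qquad z=1/\pb,\qquad \beta=\ln z\ge p,\qquad
\mu=1-\pb^{K},\qquad \theta=p/\mu .
\]

\subsection{Feasible Controls and Scheduling Policies}

After the link states of slot $t$ are observed, three steps occur in order.
\begin{enumerate}
\item At most one packet is \emph{forwarded} from a connected SS queue to an
RS queue of the scheduler's choice.
\item At most one packet leaves the network from a connected RS queue.
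\item The arrivals $\bA(t)$ join the SS queues.
\end{enumerate}
The packet forwarded in the first step may leave in the second.\footnote{This
is the convention of the scheduling algorithm in \cite[Eq.~(18)]{AHY} and of
the discussion after it. Constraint (7) there, read literally, tests the relay
queue before the insertion. We follow the algorithm.} A \emph{policy} selects
these controls from the past and the current link states, possibly with
independent randomization. The set of all policies is $\Pi$.

We put $a(t)=1$ if a packet is forwarded in slot $t$, and $s(t)=1$ if some
relay is connected in slot $t$; otherwise these variables are $0$. The $s(t)$
are i.i.d.\ Bernoulli$(\mu)$.

\section{The Class of Gated MB Policies}\label{sec:MB}

\noindent\textbf{Definition: MB and Gated MB Policies.}
An \emph{MB policy} acts as follows in every slot. It forwards a packet from a
longest connected SS queue, if there is one and it is nonempty. It routes the
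packet to a shortest RS queue, choosing a connected one among the shortest when
possible. It then serves a longest connected RS queue, if there is one and it
is nonempty. A \emph{gated MB policy} follows the same rules, but may skip the
forwarding step in slots of its choice. We say that its gate is closed in those
slots.

\medskip
The ungated rule is Algorithm LCQ/SQ/LCQ of \cite{AHY}.

\subsection{Evolution over One Slot}

For $\bx\in\mathbb Z_+^M$ and integers $k\ge0$, define
\[
R_k(\bx)=\sum_{i=1}^M (x_i-k)^+,\qquad
n_k(\bx)=R_k(\bx)-R_{k+1}(\bx)=\#\{i:x_i>k\}.
\]
Thus $R_0(\bx)=|\bx|$ and $R_k(\bx)\ge|\bx|-Mk$. We rank the queues by
decreasing length, breaking ties by index, and identify vectors that differ by
a permutation.

Let $D_\rho$ remove a packet from the queue of rank $\rho$ if that queue is
nonempty, and let $D_\infty$ be the identity. Let $J$ add a packet to a
shortest queue. For $\alpha\in\{0,1\}^M$, let $T_\alpha$ add $\alpha_i$ packets
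to the queue of rank $i$. Writing $R_k$ for $R_k(\bx)$, we have
\begin{align}
R_k(D_\rho\bx)&=R_k-\ind{R_k-R_{k+1}\ge\rho},\label{eq:D}\\
R_k(J\bx)&=\max\{R_k,\;R_0+1-Mk\},\label{eq:J}\\
R_k(T_\alpha\bx)&=R_k+\sum_{i=1}^M\alpha_i\ind{i\le R_{k-1}-R_k}
\quad(k\ge1),\qquad R_0(T_\alpha\bx)=R_0+|\alpha|.\label{eq:T}
\end{align}
For \eqref{eq:J}, note that $J$ raises $R_k$ exactly when $\min_i x_i\ge k$,
that is, when $R_k=R_0-Mk$. Each right-hand side is a nondecreasing function of
each of the integers $R_0,R_1,\ldots$.

\begin{lem}\label{lem:step}
Consider a slot that starts with RS vector $\by$ and in which $a\in\{0,1\}$
packets are forwarded. Let $\rho$ be the smallest rank of a connected relay,
with $\rho=\infty$ if there is none, and let $s=\ind{\rho<\infty}$. Under any
feasible control, the next RS vector $\by'$ satisfies
\begin{equation}\label{eq:step}
R_k(\by')\ \ge\ \max\big\{R_k(\by)-\ind{R_k(\by)-R_{k+1}(\by)\ge\rho},\ \
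R_0(\by)+a-s-Kk\big\},\qquad k\ge0.
\end{equation}
Under a gated MB policy equality holds, and $\by'$ is $D_\rho\by$ or
$JD_\rho\by$. Under such a policy, $|\by'|=|\by|+a-s$ unless $(a,s)=(0,1)$.
\end{lem}

\begin{proof}
Any feasible $\by'$ is componentwise at least $D_i\by$ for some $i\ge\rho$,
possibly $i=\infty$, and satisfies $|\by'|\ge|\by|+a-s$. This gives
\eqref{eq:step}.

Now follow the MB rules. If $a=0$ then $\by'=D_\rho\by$. If $(a,s)=(1,0)$ then
$\by'=J\by$. Let $(a,s)=(1,1)$, and let $h$ be the length of the queue of rank
$\rho$. If $h>\min_j y_j$, the longest connected queue still has length $h$
after routing, so $\by'=JD_\rho\by$. If $h=\min_j y_j$, the packet is routed to
a connected queue, which is then served. Hence $\by'=\by$, which equals
$JD_\rho\by$ if $h>0$ and $D_\rho\by$ if $h=0$. In each case \eqref{eq:D} and
\eqref{eq:J} give the remaining claims.
\end{proof}

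\subsection{The Need for a Gate}\label{sec:counter}

Theorem 2 of \cite{AHY} asserts in particular that one policy stochastically
minimizes both $|\bX(t)|$ and $|\bY(t)|$. In the homogeneous model, take $q=0$,
one packet at an SS, and empty relays. A policy that minimizes $|\bX(2)|$ must
forward the packet if its link is on, and then
$\Prob(|\bY(2)|=1)\ge p\pb^K>0$. A policy that never forwards has $\bY(2)=0$.
So no policy has the asserted property.

Excluding idling policies does not help. Take $q=0$, $L=2$, $\bX(1)=(2,1)$ and
$\bY(1)=(2,\ldots,2)$. Every non-idling policy delivers $s(1)+s(2)$ packets in
the first two slots. Modify MB by serving the shorter SS queue in slot $1$ when
both are connected. This lowers the expected number of packets forwarded in
the two slots, and hence $\E|\bY(3)|$, by $p^2(1-\pb^2-p)=p^3\pb>0$. By
continuity, both examples persist for small $q>0$.

\section{Optimality of MB Policies}\label{sec:opt}

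\subsection{The Partial Order and the Cost Functions}

We write $\tilde\bx\preccurlyeq\bx$ if $R_k(\tilde\bx)\le R_k(\bx)$ for all
$k\ge0$. This is weak majorization. By \eqref{eq:D}--\eqref{eq:T}, the maps
$D_\rho$, $J$ and $T_\alpha$ preserve it, and
$D_\rho\bx\preccurlyeq D_i\bx$ for $i\ge\rho$.

It is also the preferred order of \cite{AHY}, which is generated by
reductions, permutations, and transfers of one packet from a longer to a
shorter queue. Indeed, none of these operations increases any $R_k$.
Conversely, if $\tilde\bx\preccurlyeq\bx$ and $|\tilde\bx|<|\bx|$, then
$J\tilde\bx\preccurlyeq\bx$ by \eqref{eq:J}. Once the totals agree the relation
is majorization, which for integer vectors is generated by transfers and
permutations (Muirhead's lemma, see \cite{MOA}).

Let $\mathcal F$ be the class of real functions that are nondecreasing for
$\preccurlyeq$. It contains the total and the maximum of the queue lengths.

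\subsection{The Coupling and the Exact Dominance Result}\label{sec:coupling}

Let a gated MB policy run on the given link and arrival vectors. We construct a
second system, with the same initial state, that is run by a policy
$\pi\in\Pi$. In each slot, its SS (respectively RS) queue of rank $i$ receives
the link state of the SS (respectively RS) queue of rank $i$ in the first
system. After the transmissions, the SS queues are ranked again and the
arrivals are copied in the same way.

Condition on the totals of all link and arrival vectors, and on the
randomization of the policies. Each vector is then uniform and independent of
the earlier ones, and it is rearranged by a permutation that the earlier ones
determine. The rearranged vectors are therefore again independent and uniform.
Thus the second system has the law of the network under $\pi$.

By the same argument, the vectors listed in rank order have the same joint law
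as the original vectors. Under an ungated MB policy, the sequence $(a(t))$ is
a function of the rank-ordered SS links and arrivals. Let $\rho(t)$ be the
smallest rank of a connected relay in slot $t$. It follows that, under MB,
\begin{equation}\label{eq:indep}
\text{the $\rho(t)$ are i.i.d.\ and independent of $(a(u))_{u\ge1}$},\qquad
\Prob(\rho(t)>n)=\pb^{\,n}\quad(0\le n\le K).
\end{equation}

\begin{thm}\label{thm:gate}
Assume (A1) and (A2). For every initial state and every $\pi\in\Pi$, there are
a gated MB policy $\sigma$ and a coupling in which the two policies forward in
the same slots and
\[
f(\bX^\sigma(t))\le f(\bX^\pi(t)),\qquad g(\bY^\sigma(t))\le g(\bY^\pi(t))
\qquad\text{for all $t$ and all $f,g\in\mathcal F$.}
\]
\end{thm}

\begin{proof}
Let $\sigma$ simulate the second system and open its gate exactly when $\pi$
forwards there. This uses only information available to $\sigma$. We show by
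induction that $\bX^\sigma\preccurlyeq\bX^\pi$, $|\bX^\sigma|=|\bX^\pi|$ and
$\bY^\sigma\preccurlyeq\bY^\pi$.

The first two relations give $n_0(\bX^\sigma)\ge n_0(\bX^\pi)$. So if $\pi$
forwards from rank $i$, the queue of rank $i$ under $\sigma$ is connected and
nonempty, and $\sigma$ forwards from a queue at least as long as that one. By
\eqref{eq:D} and \eqref{eq:T}, the two SS relations are preserved. The systems
share $a$, $s$ and $\rho$, and the right-hand side of \eqref{eq:step} is
nondecreasing in every $R_k$. Lemma~\ref{lem:step} therefore shows that the RS
relation is preserved.
\end{proof}

\subsection{The End-to-End Optimality Result}

The gate in Theorem~\ref{thm:gate} depends on $\pi$. We now compare a single
ungated MB policy with all policies. Let $a(t)$ be its forwarding indicator,
and define the \emph{pooled relay queue} $Q$ and the \emph{excess} $\Delta$ by
\[
Q(1)=|\bY(1)|,\qquad Q(t+1)=\big(Q(t)+a(t)-s(t)\big)^+,\qquad
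\Delta(t)=|\bY^{MB}(t)|-Q(t).
\]
The initial relay imbalance is
\[
\iota=\sum_{j=1}^K\Big(Y_j(1)-\min_i Y_i(1)-1\Big)^+ .
\]
It vanishes if the relays start \emph{balanced}, meaning that their lengths
differ by at most one. This includes empty relays.

We need two lemmas, which are proved in Appendices~\ref{app:A} and
\ref{app:B}. The first bounds the service that MB wastes, for an arbitrary
forwarding sequence.

\begin{lem}\label{lem:moment}
Let $\mathcal G$ be the $\sigma$-field generated by $(a(u),s(u))_{u\ge1}$, and
let $w(t)=\E[z^{|\bY^{MB}(t)|}\mid\mathcal G]$. Then
\[
w(t+1)\le z^{a(t)-s(t)}\,w(t)+p\,z^{\iota}\,\ind{a(t)=0,\ s(t)=1}.
\]
\end{lem}

The second shows that no deterministic drift can keep a random walk near its
maximum for long.

\begin{lem}\label{lem:walk}
There is an absolute constant $c_0$ with the following property. Let
$\xi_1,\xi_2,\ldots$ be independent and uniform on $\{0,1\}$, let $T\ge0$, and
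let $g:\{0,\ldots,T\}\to\mathbb R$ be arbitrary. Put
$G_n=g(n)+\xi_1+\cdots+\xi_n$ and $G^*=\max_{0\le n\le T}G_n$. Then, for
$0<p\le1$,
\[
\E\bigg[\Big(\sum_{n=0}^T e^{-p(G^*-G_n)}\Big)^{1/3}\bigg]\le c_0\,p^{-2/3}.
\]
\end{lem}

\begin{thm}\label{thm:main}
There is an absolute constant $c$ such that the following holds under (A1) and
(A2), for all $L$, $K$, $p\in(0,1)$ and all initial states. Any MB policy can
be coupled with any $\pi\in\Pi$ so that, for all $t$ and all $f\in\mathcal F$,
\begin{equation}\label{eq:path}
f(\bX^{MB}(t))\le f(\bX^\pi(t))\qquad\text{and}\qquad
N^{MB}(t)\le N^\pi(t)+\Delta(t).
\end{equation}
For every $t$ and every $x\ge0$,
\begin{equation}\label{eq:tail}
\Prob\Big(\Delta(t)\ge\iota+\frac{\ln(1/p)+c+x}{\beta}\Big)\le e^{-x/3},
\end{equation}
and
\begin{equation}\label{eq:mean}
\E N^{MB}(t)\le\inf_{\pi\in\Pi}\E N^\pi(t)+\iota+\frac{\ln(1/p)+c}{\beta}.
\end{equation}
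\end{thm}

\begin{proof}
\emph{Part 1: comparison with the pooled queue.}
Use the coupling of Section~\ref{sec:coupling}. Let $i$ be the smallest
connected SS rank in a given slot. MB applies $D_i$ to its SS vector, while
$\pi$ applies $D_{i'}$ for some $i'\ge i$, possibly infinite. Both then apply
the same $T_\alpha$. Hence $\bX^{MB}(t)\preccurlyeq\bX^\pi(t)$ for all $t$.

We claim that $N^\pi(t)\ge|\bX^{MB}(t)|+Q(t)$. This holds at $t=1$. If it holds
at $t$, then
\begin{align*}
N^\pi(t+1)&\ge\max\big\{N^\pi(t)+|\bA(t)|-s(t),\ |\bX^\pi(t+1)|\big\}\\
&\ge|\bX^{MB}(t+1)|+\max\{Q(t)+a(t)-s(t),\,0\}.
\end{align*}
This proves the claim and \eqref{eq:path}.

\medskip\noindent
\emph{Part 2: a conditional bound on the excess.}
Fix $t$ and put $Z(u)=\sum_{v=u}^{t-1}(a(v)-s(v))$ for $1\le u\le t$. Unrolling
the recursion for $Q$ gives
\[
Q(t)=\max\{Q(1)+Z(1),\,Z(2),\ldots,Z(t)\}\ge\max_u Z(u)\ge0 .
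\]
Call a slot $u<t$ \emph{down} if $(a(u),s(u))=(0,1)$, and \emph{up} if
$(a(u),s(u))=(1,0)$. Lemma~\ref{lem:moment} yields
$w(t)\le z^{Q(1)+Z(1)}+pz^\iota\sum_{u\text{ down}}z^{Z(u+1)}$. Also, summing
$z^{Z(u+1)}-z^{Z(u)}$ over $u<t$ gives
\[
p\sum_{u\text{ down}}z^{Z(u+1)}-p\sum_{u\text{ up}}z^{Z(u)}=1-z^{Z(1)}\le1 .
\]
Therefore
\begin{equation}\label{eq:two}
\E[z^{\Delta(t)-\iota}\mid\mathcal G]
\ \le\ 1+p\sum_{u\text{ down}}z^{Z(u+1)-Q(t)}
\ \le\ 2+p\sum_{u\text{ up}}z^{Z(u)-Q(t)} .
\end{equation}

\medskip\noindent
\emph{Part 3: reduction to fair coins.}
By \eqref{eq:indep}, $s$ is independent of $a$. We may generate it as follows.
Mark each slot independently with probability $2\min\{\mu,1-\mu\}$. In a marked
slot, $s(u)$ is a fair coin. In an unmarked slot, $s(u)=0$ if $\mu\le1/2$, and
$s(u)=1$ if $\mu>1/2$. Condition on $a$ and on the marks. Let $u_1>\cdots>u_T$
be the marked slots before $t$, and put $\xi_i=1-s(u_i)$.

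If $\mu\le1/2$, every down slot is marked. We then use the first sum in
\eqref{eq:two} and set $G_n=Z(u_{n+1}+1)$ for $0\le n<T$; the sum is empty if
$T=0$. If $\mu>1/2$, every up slot is marked. We then use the second sum and
set $G_n=Z(u_n)$ for $0\le n\le T$, with $u_0=t$. In both cases $G$ has the
form required in Lemma~\ref{lem:walk}, and $G^*\le Q(t)$. Since $z\ge e^p$,
\[
\E[z^{\Delta(t)-\iota}\mid\mathcal G]\le2+p\sum_n e^{-p(G^*-G_n)} .
\]
The conditional Jensen inequality, subadditivity of the cube root and
Lemma~\ref{lem:walk} now give
\[
\E\, z^{(\Delta(t)-\iota)/3}\le2^{1/3}+c_0\,p^{-1/3}\le(e^c/p)^{1/3},
\qquad c=3\ln(2^{1/3}+c_0).
\]
Markov's inequality gives \eqref{eq:tail}. Jensen's inequality and
\eqref{eq:path} give \eqref{eq:mean}.
\end{proof}

In terms of distributions, the theorem says that MB is stochastically optimal
for the total backlog up to a shift and an exponentially small error. For all
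$n$, $t$, $\pi$ and $x\ge0$,
\[
\Prob\Big(N^{MB}(t)>n+\iota+\frac{\ln(1/p)+c+x}{\beta}\Big)
\le\Prob\big(N^\pi(t)>n\big)+e^{-x/3}.
\]
Also, for fixed $p$ and bounded $\iota$, the ratio of $\E N^{MB}(t)$ to the
optimum tends to one whenever the optimum tends to infinity, however $L$, $K$,
$t$ and the traffic vary.

\subsection{Sharpness of the Result}

Let $\gamma(t)=\E N^{MB}(t)-\inf_{\pi\in\Pi}\E N^\pi(t)$ be the optimality gap.
We first show that an additive term is needed as soon as there are two relays.

\begin{thm}\label{thm:exact}
If $K=1$, then under (A1) and (A2) we have $N^{MB}(t)\le_{st}N^\pi(t)$ for all
$\pi$ and $t$. If $K\ge2$, then for every $L\ge1$ and $p\in(0,1)$ the
homogeneous model has an initial state with $\iota=0$ and a time $t$ such that
$\gamma(t)>0$ for all sufficiently small $q\ge0$.
\end{thm}

\begin{proof}
For $K=1$ we have $\Delta\equiv0$, and \eqref{eq:path} applies.

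Let $K\ge2$ and $q=0$. Start with one packet at an SS and two packets at each
relay. Under MB, with probability $p\pb^K$ some relay holds three packets at
time $2$. That relay is nonempty at time $t$ if its link is on at most twice in
slots $2,\ldots,t-1$. Thus $\E N^{MB}(t)=\Omega(t^2\pb^{\,t})$ as
$t\to\infty$.

Let $\pi$ be the gated MB policy whose gate is open exactly when some relay is
empty. Under $\pi$ no relay ever holds three packets, and every change of state
lowers $2|\bX|+|\bY|$. A nonempty state stays unchanged with probability
$\pb^{\,j}$, where $j$ is the number of nonempty relays, plus one if the SS
packet is present and the gate is open. We have $j\ge2$ except in three states:
a lone packet at the SS, two packets at one relay and none elsewhere, and a
lone packet at a relay. In these states $j=1$, and no trajectory visits both of
the first two.

Given the sequence of states, the emptying time is thus a sum of at most $2K+2$
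independent geometric variables. At most two have ratio $\pb$, and the others
have ratio at most $\pb^2$. Hence $\E N^\pi(t)=O(t\pb^{\,t})$, and
$\gamma(t)>0$ for large $t$. For fixed $t$ both expectations are polynomials in
$q$, so the strict inequality persists for small $q>0$.
\end{proof}

The next theorem gives the size of the gap. Its lower bounds are achieved by
actual gated MB policies, and not only by the pooled queue.

\begin{thm}\label{thm:sharp}
Each of the following holds for systems that satisfy (A1), (A2) and $\iota=0$.
\begin{itemize}
\item[(a)] For every $p\in(0,1)$ and $\varepsilon>0$, there is an initially
empty system, with i.i.d.\ Bernoulli arrivals and one always connected SS, in
which $\liminf_{t\to\infty}\gamma(t)\ge\ln(1/p)/\beta-\varepsilon$.
Consequently, the supremum of $\gamma(t)$ over all times and all systems with
$\iota=0$ satisfies
\[
\frac{\ln(1/p)}{\beta}\ \le\ \sup\gamma(t)\ \le\ \frac{\ln(1/p)+c}{\beta}.
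\]
\item[(b)] As $p\to0$, there are systems with i.i.d.\ Bernoulli$(p)$ links on
both hops and regularly spaced bursts of arrivals in which
$\gamma(t)\ge(1-o(1))\,p^{-1}\ln(1/p)$ for some $t$.
\item[(c)] As $p\to0$, there are instances of the homogeneous model in which
$\gamma(t)\ge(\ln2-o(1))/p$ for some $t$.
\end{itemize}
\end{thm}

\begin{proof}
Parts (b) and (c) are proved in Appendix~\ref{app:C}. For (a), fix
$\eta\in(0,1)$, take $K$ so large that $\mu>\eta$, and choose the arrival
probability $q$ so that $q\pb^K=\eta(1-q)$. MB forwards each packet in the slot
after its arrival. So $|\bX^{MB}(t)|=a(t)$, and the $a(t)$, $t\ge2$, are
i.i.d.\ Bernoulli$(q)$.

Let $\pi$ open its gate exactly when some relay is connected. Its relays stay
empty, and induction gives $N^\pi(t)=a(t)+Q(t)$. Hence
$\gamma(t)\ge\E|\bY^{MB}(t)|-\E Q(t)$. The chain $Q$ is monotone, starts at
$0$, and has a geometric stationary law with ratio $\eta/\mu$. So
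$\E Q(t)\le\eta/(\mu-\eta)$.

Realize $\rho(t)$ from a geometric variable $\rho^*(t)$ with
$\Prob(\rho^*(t)>n)=\pb^{\,n}$, replacing values above $K$ by $\infty$. Let $U$
start at $0$, rise by one when $(a,s)=(1,0)$, and fall by one when $a=0$ and
$\rho^*\le U$. The total $|\bY^{MB}|$ rises in the same slots, and it can fall
only when $a=0$ and $\rho^*\le n_0(\bY^{MB})\le|\bY^{MB}|$. Therefore
$U(t)\le|\bY^{MB}(t)|$ for all $t$.

The birth--death chain $U$ has stationary weights
$\eta^n/\prod_{i=1}^n(1-\pb^{\,i})$. By Euler's identity, these sum to
$\prod_{j\ge0}(1-\eta\pb^{\,j})^{-1}$. Logarithmic differentiation in $\eta$
gives the stationary mean, and Fatou's lemma gives
\[
\liminf_{t\to\infty}\gamma(t)\ge
\sum_{j\ge0}\frac{\eta\pb^{\,j}}{1-\eta\pb^{\,j}}-\frac{\eta}{\mu-\eta}.
\]
As $K\to\infty$, the last term cancels the term $j=0$. As $\eta\uparrow1$, the
remainder tends to
\[
\sum_{j\ge1}\frac1{e^{\beta j}-1}\ \ge\ \int_1^\infty\frac{dx}{e^{\beta x}-1}
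=\frac{\ln(1/p)}{\beta}.
\]
The upper bound in (a) is \eqref{eq:mean}.
\end{proof}

\section{Conclusion}\label{sec:concl}

In a symmetric relay network, balancing settles which queues to serve and where
to route, but not when to forward. We showed that forwarding at every
opportunity costs a bounded number of packets. With initially balanced relays,
the worst-case cost under (A1) and (A2) is $(\ln(1/p)+O(1))/\ln(1/(1-p))$,
over all network sizes, loads and times. We did not optimize the constant $c$.
We also did not determine the worst case within the homogeneous model alone.
For balanced initial relays it lies between $(\ln2-o(1))/p$ and
$(\ln(1/p)+c)/p$ as $p\to0$.

\appendix
\numberwithin{equation}{section}

\section{Proof for Lemma \ref{lem:moment}}\label{app:A}

All expectations in this appendix are conditional on $\mathcal G$. By
\eqref{eq:indep}, the ranks $\rho(t)$ remain independent, and in a slot with
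$s=1$ we have $\Prob(\rho>n)=(\pb^{\,n}-\pb^K)/\mu$ for $0\le n\le K$. For such
a slot and any fixed $\by$, \eqref{eq:D} gives
\begin{equation}\label{eq:dual}
\E\,z^{R_k(D_\rho\by)}
=z^{R_k(\by)}\Big(\pb+p\,\frac{\pb^{\,n_k(\by)}-\pb^K}{\mu}\Big)
=(1-\theta)\,z^{R_k(\by)}+\theta\,z^{R_{k+1}(\by)} .
\end{equation}
Here we used $\pb-\theta\pb^K=1-\theta$. Note that $0<\theta\le1$. For $k\ge0$
define
\[
V_k(\by)=z^{R_{k+1}(\by)}-\pb^Kz^{R_k(\by)}
=z^{R_{k+1}(\by)}\big(1-\pb^{\,K-n_k(\by)}\big).
\]
These functions have three properties.
\begin{enumerate}
\item In a slot with $s=1$, \eqref{eq:dual} and linearity give
$\E V_k(D_\rho\by)=(1-\theta)V_k(\by)+\theta V_{k+1}(\by)$. In a slot with
$s=0$, $D_\rho$ is the identity.
\item $V_k(J\by)\le V_k(\by)$. If $\min_j y_j>k$, both sides vanish. Otherwise
$J$ leaves $R_{k+1}$ unchanged and does not lower $R_k$.
\item $V_k(\bY(1))\le\mu z^\iota$. If $k<\min_j Y_j(1)$, the left side
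vanishes. Otherwise $R_{k+1}(\bY(1))\le\iota$.
\end{enumerate}
By Lemma~\ref{lem:step}, each slot applies $D_\rho$, possibly followed by $J$.
Induction on $t$ therefore gives
\begin{equation}\label{eq:maxp}
\E V_k(\bY^{MB}(t))\le\mu z^\iota\qquad\text{for all $k\ge0$ and $t\ge1$.}
\end{equation}
If $(a(t),s(t))=(0,1)$, then $\bY^{MB}(t+1)=D_{\rho(t)}\bY^{MB}(t)$. By
\eqref{eq:dual} with $k=0$ and \eqref{eq:maxp},
\[
w(t+1)=(1-\theta+\theta\pb^K)\,w(t)+\theta\,\E V_0(\bY^{MB}(t))
\le\pb\,w(t)+pz^\iota .
\]
In every other slot, $|\bY^{MB}|$ changes by exactly $a(t)-s(t)$. \qed

\section{Proof for Lemma \ref{lem:walk}}\label{app:B}

Set $G_n=-\infty$ for $n>T$, and let $\tau$ be the first maximizer of $G$. Fix
$h\ge0$ and call $n$ \emph{high} if $G_n\ge G^*-h$. We show that high points
are unlikely to lie far from $\tau$, working at one dyadic scale at a time.
Below, $c_1,c_2,c_3$ are absolute constants.

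\medskip\noindent
\emph{Part 1: localization.}
Fix a scale $m=2^k$. For $j\ge0$ let
\[
B_j=\{jm,\ldots,(j+1)m-1\},\qquad I_j=B_{j+1}\cup\cdots\cup B_{j+4},
\]
and put $j_k=\lfloor\tau/2^k\rfloor$. Let $\mathcal H_j$ be generated by the
$\xi_i$ with $i\notin I_j$ and by $\sum_{i\in I_j}\xi_i$. Given $\mathcal H_j$,
the ones in $I_j$ are placed uniformly at random, and $G_n$ is known for every
$n\notin I_j$.

Let $E_j\in\mathcal H_j$ be the event that the first maximizer of $G$ outside
$I_j$ lies in $B_j$. Then
$\{\tau\in B_j\}\subseteq E_j\subseteq\{\tau\in B_j\cup I_j\}$, so
$\sum_j\Prob(E_j)\le5$. Consequently, if nonnegative random variables $\Psi_j$
satisfy $\E[\Psi_j\mid\mathcal H_j]\le\epsilon$ for all $j$, then
\begin{equation}\label{eq:loc}
\E\Psi_{j_k}\le\sum_j\E[\mathbf 1_{E_j}\Psi_j]\le5\epsilon .
\end{equation}

\medskip\noindent
\emph{Part 2: the coins after $\tau$ are nearly balanced.}
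Let $\frac12+\delta_k$ and $\frac12+\delta'_k$ be the fractions of ones in
$B_{j_k+1}$ and $B_{j_k+4}$. Given $\mathcal H_j$, the fractions of ones in two
fixed subsets of $I_j$, each of size at least $m$, have the same mean and have
variances at most $1/(4m)$. Their difference thus has conditional absolute mean
at most $m^{-1/2}$.

The block of length $2m$ that defines $\delta_{k+1}$ is
$B_{2\lfloor j_k/2\rfloor+2}\cup B_{2\lfloor j_k/2\rfloor+3}$. It is determined
by $j_k$ and lies in $I_{j_k}$. So \eqref{eq:loc} gives
\[
\E|\delta_k-\delta_{k+1}|\le5\cdot2^{-k/2},\qquad
\E|\delta_k-\delta'_k|\le5\cdot2^{-k/2}.
\]
When $2^k>T$ we have $j_k=0$, so $\E|\delta_k|\to0$ as $k\to\infty$. Summing
over the larger scales gives $\E|\delta_k|\le18/\sqrt m$, and then
$\E|\delta'_k|\le23/\sqrt m$. Let $H_j$ be the number of ones in
$B_{j+1}\cup B_{j+4}$. Since $H_{j_k}=m(1+\delta_k+\delta'_k)$, Markov's
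inequality gives
\begin{equation}\label{eq:bal}
\Prob\big(H_{j_k}\notin[m/2,3m/2]\big)\le82/\sqrt m .
\end{equation}

\medskip\noindent
\emph{Part 3: anti-concentration.}
Let $M_j$ and $M'_j$ be the maxima of $G$ over $B_j$ and over
$B_{j+2}\cup B_{j+3}$. Let $\Psi_j$ be the indicator of the event that
$H_j\in[m/2,3m/2]$, $M'_j$ is finite, and $M_j-h\le M'_j\le M_j$.

Condition on $\mathcal H_j$ and on the coins in $B_{j+2}\cup B_{j+3}$. Then
$M_j$ and $H=H_j$ are known. If finite, $M'_j$ is a known constant plus the
number of ones in $B_{j+1}$. For $H\in[m/2,3m/2]$, that number equals $i$ with
probability
\[
\frac{\binom Hi\binom{2m-H}{m-i}}{\binom{2m}m}
\le\frac{2\sqrt m}{\sqrt{H(2m-H)}}\le\frac3{\sqrt m},
\]
by $\binom ni\le2^n/\sqrt n$ and $\binom{2m}m\ge4^m/(2\sqrt m)$. Hence
$\E[\Psi_j\mid\mathcal H_j]\le3(h+1)/\sqrt m$. Since $M_{j_k}=G^*$,
\eqref{eq:loc} and \eqref{eq:bal} give
\begin{equation}\label{eq:scale}
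\Prob\big(B_{j_k+2}\cup B_{j_k+3}\text{ contains a high point}\big)
\le97\,(h+1)\,2^{-k/2}.
\end{equation}

\medskip\noindent
\emph{Part 4: summation over scales.}
Let $r\ge2$ and $n\ge\tau+r$. The integers $d_k=\lfloor n/2^k\rfloor-j_k$
satisfy $d_0\ge2$ and $d_{k+1}\in\{\lfloor d_k/2\rfloor,\lceil d_k/2\rceil\}$.
So $d_k\in\{2,3\}$ for some $k$, and for that $k$ we have
$r\le n-\tau<4\cdot2^k$. Summing \eqref{eq:scale} over $2^k>r/4$ gives
\[
\Prob(\text{some }n\ge\tau+r\text{ is high})\le c_1(h+1)/\sqrt r .
\]
Up to a random constant that does not depend on $n$, the reversed sequence
$G_{T-n}$ equals $g(T-n)-n+\sum_{i=1}^n(1-\xi_{T+1-i})$, which has the same
form as $G$. So the same bound holds for high points $n\le\tau'-r$, where
$\tau'\ge\tau$ is the last maximizer. Outside these two events, all high points
lie within distance $r$ of $\tau$.

The number $\nu_h$ of high points therefore satisfies
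$\Prob(\nu_h>x)\le c_2(h+1)/\sqrt x$ for all $x>0$. Integration gives
$\E\nu_h^{1/3}\le c_3(h+1)^{2/3}$. Finally,
$\sum_ne^{-p(G^*-G_n)}\le\sum_{i\ge1}e^{-(i-1)}\nu_{i/p}$, so
\[
\E\bigg[\Big(\sum_ne^{-p(G^*-G_n)}\Big)^{1/3}\bigg]
\le c_3\sum_{i\ge1}e^{-(i-1)/3}\Big(\frac ip+1\Big)^{2/3}\le c_0\,p^{-2/3}.
\]
This proves the lemma. \qed

\section{Proof for Theorem \ref{thm:sharp}, Parts (b) and (c)}\label{app:C}

We feed the network with $r$ bursts and show that MB falls behind by about
$\ln(r+1)/p$ packets. All asymptotic statements are for $p\to0$ and are uniform
in $r$.

\medskip\noindent
\emph{Part 1: the system.}
Let $\Lambda=\ln(1/p)$, let $r$ be an integer with $1\le r\le1/(p\Lambda^8)$,
and put
\[
K=\Big\lceil\frac1{p\Lambda^2}\Big\rceil,\qquad
\ell=2\Big\lceil\frac{\Lambda^6}{2p}\Big\rceil,\qquad
d=\Big\lceil\frac1{p\Lambda}\Big\rceil,\qquad
b=\lceil10\Lambda\rceil,\qquad n=\mu\ell .
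\]
From $\mu=Kp-\binom K2p^2+O((Kp)^3)$ we get
\[
\mu\sim\Lambda^{-2},\qquad K\theta-1\sim\tfrac12\Lambda^{-2},\qquad
n\sim\Lambda^4/p,\qquad rn=O(p^{-2}\Lambda^{-4}),\qquad r\ell\le p^{-2}.
\]
All links are i.i.d.\ Bernoulli$(p)$. Cycle $i$ consists of slots
$(i-1)\ell+1,\ldots,i\ell$, and we evaluate the gap at $t^*=r\ell+1$.

Initially each relay holds $b$ packets, and $2d+\lfloor n\rfloor$ stations hold
one packet each. At the end of cycle $i<r$, one packet arrives at each of
$\lfloor(i+1)n\rfloor-\lfloor in\rfloor$ uniformly chosen stations. There are
no other arrivals. At most $p^{-2}$ packets are supplied in all. Take $L$ so
large that, with probability at least $1-p^3$, no station is supplied with two
packets, counting the initial ones.

Let $\mathcal E$ be the event that $|\sum_{u\le t}s(u)-\mu t|\le d-1$ for all
$t\le r\ell$. Since $d^2/(rn+d)=\Omega(\Lambda^2)$, Bernstein's inequality and
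a union bound give $\Prob(\mathcal E^c)=O(p^3)$.

\medskip\noindent
\emph{Part 2: a policy with backlog $o(1/p)$.}
Let $\pi$ be the gated MB policy whose gate is closed exactly when $|\bY|=bK$
and $s=0$. By the equality case of \eqref{eq:step} with $k=b$, no relay holds
more than $b$ packets at the start of any slot. Put $\Theta=bK-|\bY|\ge0$.
While $\Theta<b$ no relay is empty, so every slot with $s=1$ delivers a packet.

Let $F(t)$ be the number of packets supplied by the start of slot $t$, minus
$\sum_{u<t}s(u)$. On $\mathcal E$ we have $F(t)\ge bK+d$ for all $t\le t^*$,
and $F(t^*)\le bK+3d$. Stop at the first time when $\Theta=b$, or $F<bK+d$, or
some station has been supplied with two packets. Before that time $N^\pi=F$, so
at least $d$ stations are nonempty. In one slot, $\Theta$ then rises by one with
probability at most $\mu$. If $\Theta>0$, it falls by one with probability at
least $(1-\mu)(1-\pb^{\,d})\sim1/\Lambda$, which exceeds $e\mu$.

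The drift of $e^\Theta$ is thus at most $0$ when $\Theta>0$, and at most
$(e-1)\mu\le1$ when $\Theta=0$. The probability of stopping with $\Theta=b$ by
time $t^*$ is therefore at most $e^{-b}(1+r\ell)=O(p^3)$. So
$N^\pi(t^*)\le bK+3d$ with probability $1-O(p^3)$, and
\begin{equation}\label{eq:hold}
\E N^\pi(t^*)\le bK+3d+O(p)=o(1/p).
\end{equation}

\medskip\noindent
\emph{Part 3: an exponential moment under MB.}
If no station holds two packets, then in a slot without arrivals
\[
\E\big[z^{|\bX(t+1)|}-1\mid\bX(t)\big]=\pb\,\big(z^{|\bX(t)|}-1\big).
\]
So if a cycle starts with at most $2n$ packets at distinct stations, some
remain after $\ell/2$ slots with probability at most $z^{2n-\ell/2}/(z-1)$. Let
$\mathcal E'$ be the event that the SS queues empty during the first half of
every cycle. A union bound over the first cycle in which this fails gives
$\Prob(\mathcal E')=1-o(1)$.

The burst sizes are deterministic, so $\mathcal E\cap\mathcal E'\in\mathcal G$.
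From now on we condition on $\mathcal G$ and work on this event. Put
\[
H_i=|\bY^{MB}(i\ell+1)|,\qquad w_i=\E z^{H_i},\qquad
\phi_i=\sum_{u\le i\ell}(a(u)-s(u)).
\]
Then $0\le\phi_i\le3d$ for $0\le i\le r$.

Fix a cycle $i$. In its second half $a=0$, and the number $m$ of slots with
$s=1$ satisfies $|m-n/2|\le2d$. Condition also on the history up to the middle
of the cycle. Let $\by$ be the RS vector at that time, and let
$\zeta=H_{i-1}+\phi_i-\phi_{i-1}$. Since $|\bY|$ changes by at least $a-s$ in
each slot, $|\by|\ge\zeta+m$. Let $\kappa$ be a Binomial$(m,\theta)$ variable.
Applying \eqref{eq:dual} $m$ times gives
\[
\E z^{H_i}=\E z^{R_\kappa(\by)}\ge\E z^{(\zeta+m-K\kappa)^+}
=z^{\zeta}+\E\big(1-z^{\zeta+m-K\kappa}\big)^+ .
\]
The last step uses $z^{x^+}=z^x+(1-z^x)^+$ and
$\E z^{-K\kappa}=(1-\theta\mu)^m=z^{-m}$.

The variable $K\kappa-m$ has mean $m(K\theta-1)\sim\Lambda^2/(4p)$ and variance
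at most $K^2m\theta=O(\Lambda^2/p^2)$. By Chebyshev's inequality, it exceeds
$\Lambda^2/(5p)$ with probability $1-O(\Lambda^{-2})$. Since $z^{1/p}\ge e$, the
last expectation in the display is at least
$1-O(\Lambda^{-2})-z^\zeta e^{-\Lambda^2/5}$. Averaging over the history gives
\[
w_i\ge\big(1-e^{-\Lambda^2/5}\big)\,z^{\phi_i-\phi_{i-1}}\,w_{i-1}
+1-O(\Lambda^{-2}).
\]
We have $w_0\ge1$, $re^{-\Lambda^2/5}\to0$ and $z^{3d}\to1$. Hence
\begin{equation}\label{eq:wr}
w_r\ge(1-o(1))\sum_{i=0}^rz^{\phi_r-\phi_i}=(1-o(1))(r+1).
\end{equation}

\medskip\noindent
\emph{Part 4: from the exponential moment to the mean.}
Given $\mathcal G$, $H_r$ is a function of the independent ranks $\rho(u)$ in
the $S\le2rn$ slots with $s(u)=1$. Regard the right-hand side of
\eqref{eq:step} as a map on integer sequences $(R_k)_{k\ge0}$. It is monotone
and commutes with the addition of a constant, so it does not increase distances
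in the supremum norm. Changing $\rho$ changes each of its outputs by at most
one. Therefore changing one rank changes $H_r$ by at most one.

The bounded differences inequality \cite{McD}, in its exponential form, states
that such a function of $S$ independent variables satisfies
$\E e^{\beta(H_r-\E H_r)}\le e^{\beta^2S/8}$. Here
$\beta^2S=O(\Lambda^{-4})$, so \eqref{eq:wr} gives
\[
\beta\,\E[H_r\mid\mathcal G]\ge\ln(r+1)-o(1)
\qquad\text{on }\mathcal E\cap\mathcal E'.
\]
Removing the conditioning, and using $\beta\sim p$ and \eqref{eq:hold}, we
obtain
\[
\gamma(t^*)\ge(1-o(1))\,\frac{\ln(r+1)}p .
\]
The choice $r=\lfloor1/(p\Lambda^8)\rfloor$ proves (b). For $r=1$ there are no
arrivals, so the system is the homogeneous model with $q=0$. This proves (c).
By continuity, (c) also holds with a sufficiently small $q>0$. \qed

\end{document}
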